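# Embedding instrumental variable studies with an unmeasured cluster-level confounder into randomized experiments: re-matching, optimal error, and the required cluster size

Claude

*Autonomous unpublished manuscript*

**Abstract**: Preference-based instrumental variable studies match physicians on the composition of their patients and analyze the result as a cluster-randomized encouragement experiment. The observed composition is a noisy measurement of the population a physician serves, so even exact matching leaves unmeasured confounding. This article determines when study design alone can remove it. There are $K$ clusters with $n$ patients available for design in each, and a latent confounder in $\mathbb R^d$ whose density in each arm has smoothness $s>d/2$. A fixed fraction of the clusters can be turned into a randomized experiment, with vanishing error in total variation, if and only if $n/K^{1/s}\to\infty$. When $n\le (K/\log^2K)^{2/d}$, the smallest possible error has exact order $\min\{1,(K/n^s)^{1/2}\}$. It is attained by re-matching, which balances the arms a fixed number of times, each time on fresh patients. Re-matching uses no outcomes, does not need the propensity score or the law of the measurement error, and keeps nearly the largest possible fraction of clusters. Every randomization-based procedure inherits the guarantee. The design extends to a continuous preference that is itself unobserved.

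**Keywords**: Cluster-randomized experiment; Instrumental variable; Randomization-based inference; Statistical matching; Unmeasured confounding

## 1 Introduction

### 1.1 Preference, case mix, and latent confounding

A physician's preference for a treatment is a popular instrument, but physicians with different preferences serve different populations. Zhang, Heng, MacKay and Ye (2020; henceforth ZHMY) address this by pairing surgeons with similar patient composition. Their tests of the sharp null, the pooled effect ratio and the average cluster effect ratio share one premise: given all potential outcomes, either surgeon in a pair is equally likely to be the encouraged one.

Composition is computed from a sample of patients, whereas preference plausibly depends on the population behind the sample. ZHMY model this with a latent cluster factor in their Supplementary Material E. They find that matching clusters is less biased than matching patients. Still, their nominal 95% intervals cover the truth only 52% to 78% of the time. This raises two questions. Can some design make the premise true although the confounder is never observed? If so, how many patients per cluster does it take?

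### 1.2 Contribution

We answer both questions. Section 2 defines the embedding error of a design as a total variation distance to a randomized experiment. This distance bounds the loss of validity of all tests and confidence sets at once.

Section 3 introduces re-matching. After one round of matching, the remaining latent imbalance is invisible in the patients who were used for the match, but it is visible in fresh patients from the same clusters. Each further round reduces it by another factor of order $1/n$, until the smoothness of the densities is exhausted.

Section 4 shows that no design has an error of smaller order or keeps a larger fraction of the clusters. It also shows that below the same cluster size no valid test has power at the usual rate, even if it uses the outcomes freely. Section 5 discusses application and scope. Earlier work is reviewed in Supplementary Material A, and proofs are in Supplementary Material B.

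### 1.3 Example: exact matching on composition is not enough

Let $a_k$ be uniform on $(0,1)$, and let cluster $k$ be encouraged ($Z_k=1$) with probability $a_k$. Each of its $n$ patients has a binary covariate and a binary outcome, all independent Bernoulli$(a_k)$. Treatment has no effect.

Form $I$ pairs matched exactly on the covariate total $S_k$. Given covariates and encouragements, $a_k$ has a beta law with mean $(S_k+Z_k+1)/(n+3)$. The paired differences $Y_i$ in outcome rates are therefore conditionally independent, with mean $1/(n+3)$ and second moment at most $2/n$. If $I/n\to\infty$, then $\sum Y_i/(\sum Y_i^2)^{1/2}\to\infty$ in probability. The paired $t$-test rejects a true null with probability tending to one, despite perfect observed balance.

Thus exact matching needs about as many patients per cluster as there are clusters. In the same example, Theorem 1 shows that $n\ge K^{\gamma}$ suffices for any fixed $\gamma>0$.

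## 2 Notation and setup

### 2.1 General setup and assumptions

There are $K$ independent and identically distributed clusters. Cluster $k$ has an encouragement $Z_k\in\{0,1\}$ and a latent factor $a_k$ in a known bounded open convex set $\Omega\subset\mathbb R^d$. Continuous doses are treated in Section 3.3.

In each cluster, $n$ *design patients* with covariates $x_{k1},\dots,x_{kn}\in\mathbb R^d$ are set aside. They may be patients from an earlier period, or a small fixed share of the cluster. The *record* $\mathcal F_k$ consists of $a_k$ and the covariates, potential treatments and potential outcomes of the other patients.

**Condition 1 (Latent unconfoundedness).** Given $a_k=a$, the variables $Z_k,\mathcal F_k,x_{k1},\dots,x_{kn}$ are independent. Each $x_{ki}$ has a law $P_a$ with mean $a$.

In words, the confounder is the population case mix. Condition 1 replaces assumption A4 of ZHMY. Their other instrumental variable assumptions are needed to interpret effect ratios, but play no part in the design. The law of the record given $a_k$ is unrestricted.

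**Condition 2 (Smooth measurement).** The function $\phi(a,t)=\int e^{it\cdot(x-a)}P_a(dx)$ is infinitely differentiable on $\Omega\times\{|t|<1\}$, and each derivative is bounded.

The family $\{P_a\}$ is unknown. Condition 2 covers categorical covariates, and additive errors $x_{ki}=a_k+e_{ki}$ with any fixed centered law that has all moments. An observed continuous cluster-level covariate is a coordinate of $a_k$ measured without error.

**Condition 3 (Smooth densities).** For $z=0,1$, the measure $\mathrm{pr}(a_k\in da,\,Z_k=z)$ has a density $f_z\in\mathcal H(s,L)$.

Here $s>0$, and $\mathcal H(s,L)$ contains the nonnegative functions on $\Omega$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, with those of top order Hölder of exponent $s+1-\lceil s\rceil$ and constant $L$. We take $L\ge1/|\Omega|$. The *overlap* is
$$\omega=2\int\min(f_0,f_1).$$

### 2.2 What does it mean to embed the data into an experiment?

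A *design* is a possibly randomized rule that sees the encouragements and the design patients' covariates, and returns a list of $N$ distinct clusters. Its *output* is the corresponding list $(\mathcal F_i,Z_i)_{i\le N}$. Write $\sigma_i=2Z_i-1$.

**Definition 1.** A law for such a list is a *randomized experiment* if, given $N$ and the records, $\sigma$ has the same law as $-\sigma$ and $E(\sum c_i\sigma_i)^2\le2\sum c_i^2$ for all real $c_i$. It is a *Bernoulli experiment* if, given $N$ and the records, the $Z_i$ are independent fair coins. The *embedding error* $\Delta$ of a design is the infimum of the total variation distances from the law of its output to randomized experiments.

Bernoulli, paired, and equal-arm completely randomized experiments all qualify. Our upper bound produces a Bernoulli experiment, while our lower bounds allow the whole class.

## 3 Re-matching

### 3.1 The design

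Fix a number of rounds $J$, a tolerance $\varepsilon\in(0,1/4)$ and a length $\ell>0$. Put
$$m=\lfloor n/J\rfloor,\qquad h=\max\{m^{-1/2},(\log^2K/K)^{1/d}\},\qquad K'=(1-2\varepsilon)K .$$
Form $J$ disjoint batches of $m$ design patients in each cluster.

Let $\kappa_1\ge0$ be an even Schwartz function with integral one and Fourier transform supported in $[-1,1]$. The normalized square of the inverse transform of an even smooth bump on $[-1/2,1/2]$ will do. Set $\kappa(y)=\prod_{i=1}^d\kappa_1(y_i)$. A batch with mean $\bar x$ is assigned a random *cell* $G\in h\mathbb Z^d$ according to
$$\mathrm{pr}(G=g\mid\bar x)=\kappa\{(g-\bar x)/h\}.$$
These probabilities sum to one by Poisson summation.

Let $Q_b$ range over the cubes of a grid of side $\ell$ whose closures lie in $\Omega$. For real $j\in[0,J]$, let $Q_b(j)$ be the concentric cube of side $\ell(1-j\varepsilon/J)$.

> **Algorithm 1. Re-matching**
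>
> 1. Use the first $\lfloor\varepsilon K\rfloor$ clusters as a pilot sample. Let $\hat f_{zb}$ be $\ell^{-d}$ times the fraction of them with $Z_k=z$ and covariate mean in $Q_b$. Put $t_{bj}=\min_z\hat f_{zb}-2\varepsilon-j\varepsilon/J$, and call $b$ *active* if $t_{b0}\ge2\varepsilon$. Let $\tau_j$ equal $t_{bj}$ on $Q_b(j)$ for active $b$, and zero elsewhere.
> 2. Keep a Poisson$(K')$ number of the other clusters, or all of them if there are too few.
> 3. For $j=1,\dots,J$, assign each surviving cluster a cell using its $j$th batch. For each arm and each cell $g$, draw an independent Poisson$\{K'h^d\tau_j(g)\}$ quota. Keep a simple random sample of that size from the clusters in that arm and cell, or all of them if there are too few.
> 4. Return the survivors in random order.

Each round is a coarsened exact match of both arms to a common template. To describe its effect on the latent factor, define
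$$Aw(a)=E\{w(G)\mid a\},\qquad Bu(g)=h^{-d}\int_\Omega u(a)\,\mathrm{pr}(G=g\mid a)\,da .$$
Call a random collection of clusters a *$u$-sample* if its latent factors form a Poisson process with intensity $K'u$, and records and unused batches are attached independently from their law given $a$.

**Lemma 1.** *Apply round $j$ to a $u$-sample, and suppose $\tau_j\le Bu$ on the grid. The survivors are within total variation distance*
$$\sum_{g:\,\tau_j(g)>0}\exp\Big[-K'h^d\big\{\sqrt{Bu(g)}-\sqrt{\tau_j(g)}\big\}^2\Big]$$
*of a $\{u\cdot A(\tau_j/Bu)\}$-sample, where $0/0=0$.*

An arm with density $f$ therefore follows the recursion
$$u_0=f,\qquad u_j=u_{j-1}\cdot A(\tau_j/Bu_{j-1}).\tag{1}$$
This is the Richardson–Lucy deconvolution iteration. The design carries it out on the clusters themselves, without knowing $A$ or $B$. The next lemma says that a fixed number of steps nearly erases the starting point.

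Throughout, $C$ and $c$ are positive constants. They may depend on $s,L,\Omega$, the tuning choices and the bounds in the conditions. They do not depend on $K$, $n$, the densities or the law of the records.

**Lemma 2.** *Assume Condition 2 and let $J\ge1+s/2$. Let $f,f'\in\mathcal H(s,L)$ both be at least $t_{b0}$ on every active $Q_b$. Define $u_j$ and $u_j'$ from them by (1). If $h$ is small enough, then*

*(i) $Bu_{j-1}\ge\tau_j+\varepsilon/(2J)$ wherever $\tau_j>0$, for $j=1,\dots,J$;*

*(ii) $\int(\sqrt{u_J}-\sqrt{u_J'})^2\le Ch^{2s}$.*

### 3.2 The embedding theorem and randomization-based inference

**Theorem 1.** *Assume Conditions 1–3. Fix $\eta>0$ and an integer $J\ge1+s/2$. There are $\varepsilon$ and $\ell$, depending only on $(\eta,s,L,\Omega)$, such that the following hold for all large $K$ and $n$.*

*(a) The output of Algorithm 1 is within total variation distance*
$$\delta_{K,n}=C\sqrt K\,\Big\{n^{-1/2}+(\log^2K/K)^{1/d}\Big\}^{s}\tag{2}$$
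*of a Bernoulli experiment.*

*(b) With probability at least $1-C/K$, it contains at least $(\omega-\eta)K$ clusters.*

**Corollary 1.** *Stratify the retained clusters by any rule that uses only covariates in their records. Within each stratum, form as many encouraged–control pairs as possible, uniformly at random. The result is within $\delta_{K,n}$ of a paired cluster-randomized encouragement experiment. In particular, every rejection or coverage probability differs from its value in that experiment by at most $\delta_{K,n}$.*

Fisher's test of a sharp null at level $\alpha$ thus has size at most $\alpha+\delta_{K,n}$, for any test statistic and any outcome distribution. The procedures of ZHMY for both effect ratios keep their experimental guarantees up to the same error. As in their paper, the estimands refer to the matched clusters.

**Remark 1.** The encouragement is randomized with respect to the latent factor and all the other patients. It need not be randomized with respect to the design patients, who should be left out of the analysis.

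**Remark 2.** The cell width $h$ does not depend on $s$, and $J$ rounds exploit any smoothness up to $2(J-1)$. If the densities have bounded derivatives of all orders, then $n\ge K^\gamma$ suffices for any $\gamma>0$, with a suitable fixed $J$.

### 3.3 A continuous preference that is itself unobserved

In practice a surgeon's preference is a number $q_k\in(0,1)$, seen only through the fraction of patients treated. Suppose the design sees $x_{k1},\dots,x_{kn}$ and the treatment indicators of $n$ further design patients. Given $(q_k,a_k)$, let these variables and the record be independent. Let the indicators be Bernoulli$(q_k)$ and the covariates have law $P_{a_k}$. The record now lists potential outcomes under every dose, and its law depends on $a_k$ only.

**Theorem 2.** *Assume Condition 2. Suppose the density of $(q_k,a_k)$ lies in $\mathcal H(s,L)$ on $(0,1)\times\Omega$, and is at least $t_0>0$ on a given closed cube $Q$ inside that set. Run Steps 2–4 in dimension $d+1$, on a single arm, appending one indicator to each covariate vector. Use $J\ge1+s/2$, the single cube $Q$, and levels $t_0-j\varepsilon/J$ with $\varepsilon\le t_0/2$.*

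*For large $K$ and $n$, at least $cK$ clusters are retained with probability at least $1-C/K$. The list $(\mathcal F_i,q_i)$ is within distance (2), with $d+1$ in place of $d$, of an experiment whose doses are independent, identically distributed, and independent of the records. The same holds if $q_k$ is observed exactly.*

## 4 How many patients does a cluster need?

### 4.1 Lower bounds for all designs

The lower bounds on cluster size require that the factor be measured with noise in at least one direction.

**Condition 4.** There is a unit vector $v$ such that, on each compact subset of $\Omega$, the Hellinger distance between $P_a$ and $P_{a+tv}$ is at most a constant times $|t|$.

Categorical covariates and normal errors both satisfy it.

**Theorem 3.** *Assume Condition 1. Consider any design, even one that knows $\{P_a\}$.*

*(a) Assume Condition 4. Suppose the design keeps at least $\rho K$ clusters with probability at least $1/2$ when $f_0=f_1=1/(2|\Omega|)$. Then, for all $K$ and $n$,*
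$$\sup_{f_0,f_1\in\mathcal H(s,L)}\Delta\ \ge\ c_\rho\min\{1,(K/n^s)^{1/2}\},$$
*where $c_\rho>0$ does not depend on the design.*

*(b) For all $f_0,f_1$ and $\eta>0$, we have $\mathrm{pr}\{N>(\omega+\eta)K\}\le\Delta+12/(\eta^2K)$.*

Part (b) shows that the fraction $\omega$ in Theorem 1 cannot be improved.

Fix $0<\rho<\omega_0\le1$. Consider the designs that keep $\rho K$ clusters with probability at least $1/2$ whenever Condition 3 holds and $\omega\ge\omega_0$. Let $\Delta^*(K,n)$ be the infimum of their worst-case embedding errors under Condition 3. Theorems 1 and 3(a) give the main conclusion.

**Corollary 2.** *Under Conditions 1–4, for large $K$ and $n$ with $n\le(K/\log^2K)^{2/d}$,*
$$\Delta^*(K,n)\asymp\min\{1,(K/n^s)^{1/2}\}.$$
*If $s>d/2$ and $K\to\infty$, then $\Delta^*(K,n)\to0$ if and only if $n/K^{1/s}\to\infty$.*

### 4.2 Using the outcomes does not lower the threshold

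Total variation is a demanding criterion, and designs are blind to outcomes. Neither feature is responsible for the exponent $1/s$.

**Proposition 1.** *Assume Condition 4 and let $K/n^s\to\infty$. There are two sequences of models that satisfy Conditions 1 and 3, with full compliance and a bounded outcome, whose observed data have total variation distance tending to zero. In the first, the sharp null of no effect holds. In the second, $\sqrt K$ times the average effect tends to infinity.*

## 5 Application and scope

In the structural model of ZHMY's Supplementary Material E, the factor $a_k$ is normal, $x_{ki}=a_k+e_{ki}$, and the dose is linear in $a_k$ with normal error. The unmeasured patient-level confounders are part of the record. Let $Z_k$ indicate a dose above a cutoff. Then Conditions 1–3 hold on $\Omega=\mathbb R$ for every $s$.

The proof of Theorem 1 applies after confining the cubes to a bounded interval and computing $\omega$ over that interval. Hence the confounding in that model can be removed by design with $K^\gamma$ patients per cluster, for any $\gamma>0$, without using normality or linearity.

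The results have limits. Condition 1 excludes confounders that leave no trace in the covariates. Condition 3 requires smooth densities in both arms, which is more than a smooth propensity score. The dimension is fixed and the constants are not optimized. The theory concerns many clusters and a few latent factors, and does not certify a study with 204 pairs and more than ten covariates such as the one ZHMY analyze.

## Supplementary Material A: Literature Review

The aim of embedding observational data in an experiment is set out by Rubin (2008) and Bind and Rubin (2019). With observed confounders, Guo and Rothenhäusler (2023) show that inexact matching can invalidate randomization tests, and Jin (2026) studies when inference without adjustment survives it. Pimentel and Huang (2024) and Heng, Shen and Guo (2026) instead bring estimated propensity scores into the inference. Berrett et al. (2020) and Kim et al. (2022) bound the excess size of permutation tests by total variation, and Definition 1 follows that idea. In all of these works the conditioning variable is observed.

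The closest work on mismeasured confounders is that of McCaffrey, Lockwood and Setodji (2013) and Lockwood and McCaffrey (2016); see also Nguyen and Stuart (2020). They study functions of error-prone covariates that give unbiased weighting or matching, and their constructions use a measurement model. Altonji and Mansfield (2018) and Arkhangelsky and Imbens (2024) give conditions under which group averages control for unobserved group characteristics. Proximal methods (Miao, Geng and Tchetgen Tchetgen, 2018) identify effects under completeness conditions. Panel bias corrections (Dhaene and Jochmans, 2015) remove successive powers of $1/n$ from an estimator. These methods target particular parameters. To our knowledge, no earlier published result yields a sample that is close in total variation to an experiment under a latent confounder with an unknown measurement law, or finds the cluster size this requires.

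Several ingredients are borrowed. One round combines coarsened exact matching (Iacus, King and Porro, 2012) with template matching (Silber et al., 2014). Recursion (1) is due to Richardson (1972) and Lucy (1974). The gain of two orders per step parallels the multiplicative bias correction of Jones, Linton and Nielsen (1995). We use the marking and superposition theorems for Poisson processes (Kingman, 1993).

## Supplementary Material B: Proofs

### B.1: Properties of the cell assignment

Put $\Psi(a,y)=E[\kappa\{y-(\bar x-a)/h\}\mid a]$, so that $\mathrm{pr}(G=g\mid a)=\Psi\{a,(g-a)/h\}$. Its Fourier transform in $y$ is
$$\hat\kappa(\xi)\,\phi\{a,\xi/(mh)\}^m,$$
which is supported in $[-1,1]^d$.

We have $\phi(a,0)=1$ and $\nabla_t\phi(a,0)=0$. By Condition 2 and Taylor's formula, $\log\phi(a,t)=t^TH(a,t)t$ on a fixed neighborhood of $t=0$, where all derivatives of $H$ are bounded. Since $mh^2\ge1$, we have $|\xi|/(mh)\le\sqrt d\,h$ on the support. For small $h$ it follows that
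$$\phi\{a,\xi/(mh)\}^m=\exp\big[(mh^2)^{-1}\xi^TH\{a,\xi/(mh)\}\xi\big].$$
Every derivative of this function in $(a,\xi)$ is bounded on the support, uniformly in $m$ and $h$. Fourier inversion and integration by parts give, for every multi-index $\gamma$ and every $M$,
$$|\partial_a^\gamma\Psi(a,y)|\le C_{\gamma,M}(1+|y|)^{-M}.\tag{3}$$
Because $\kappa$ is even and $\bar x$ has mean $a$,
$$\int\Psi(a,y)\,dy=1,\qquad\int y\,\Psi(a,y)\,dy=0.\tag{4}$$
For a polynomial $p$, the function $y\mapsto p(a+hy)\Psi(a,y)$ is Schwartz with spectrum in $[-1,1]^d$. Poisson summation therefore gives
$$Ap(a)=\int p(a+hy)\Psi(a,y)\,dy.\tag{5}$$
Extend functions on $\Omega$ by zero. Then $Bu(g)=\int u(g-hy)\Psi(g-hy,y)\,dy$, and this formula defines $Bu$ on all of $\mathbb R^d$.

### B.2: Proof of Lemma 1

By the marking theorem, the clusters in different cells form independent Poisson processes. The number $M_g$ in cell $g$ has mean $\mu_g=K'h^dBu(g)$. Represent them as the first $M_g$ terms of an infinite independent sequence with latent density
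$$u(a)\,\mathrm{pr}(G=g\mid a)/\{h^dBu(g)\}.$$
By Condition 1, records and later batches keep their original law given $a$.

Let $N_g$ be the quota, with mean $\nu_g=K'h^d\tau_j(g)$. The simple random sample may be taken to be the first $\min(M_g,N_g)$ terms. If we took the first $N_g$ terms instead, the union over cells would be a Poisson process with intensity
$$\sum_g\nu_g\frac{u(a)\,\mathrm{pr}(G=g\mid a)}{h^dBu(g)}=K'u(a)\,A(\tau_j/Bu)(a).$$
The two collections differ only if $N_g>M_g$ for some $g$. Chernoff's bound with $e^\theta=(\mu_g/\nu_g)^{1/2}$ gives $\mathrm{pr}(N_g>M_g)\le\exp\{-(\sqrt{\mu_g}-\sqrt{\nu_g})^2\}$. ∎

### B.3: Proof of Lemma 2

**Step 1: a smooth version of the recursion.** Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $\Omega$, equal to one on all the cubes $Q_b$. Then
$$\tilde\Psi(a,y)=\chi(a)\Psi(a,y)+\{1-\chi(a)\}\kappa(y)$$
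is nonnegative and satisfies (3) and (4) for all $a\in\mathbb R^d$. Define
$$\tilde Av(a)=\int v(a+hy)\tilde\Psi(a,y)\,dy,\qquad\tilde Bv(a)=\int v(a-hy)\tilde\Psi(a-hy,y)\,dy .$$
Let $\|v\|_k$ be the largest supremum norm of the derivatives of $v$ of order at most $k$. By (3), both operators are bounded in each of these norms. Moreover,
$$\|(\tilde A-I)v\|_k+\|(\tilde B-I)v\|_k\le C_kh^2\|v\|_{k+2}.\tag{6}$$
To see this, expand each integrand to first order in the displacement $hy$. By (4), the constant terms integrate to $v(a)$. The linear terms integrate to
$$h\nabla v\cdot\int y\tilde\Psi\,dy=0\qquad\text{and}\qquad-h\,\mathrm{div}\Big(v\int y\tilde\Psi\,dy\Big)=0.$$
The integral remainders and their first $k$ derivatives are bounded using (3).

Set $\Phi(v)=v\cdot\tilde A(1/\tilde Bv)$. This map is unchanged when $v$ is multiplied by a positive constant, and
$$\Phi(v)-1=v\,(\tilde A-I)\frac1{\tilde Bv}-\frac{(\tilde B-I)v}{\tilde Bv}.$$
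Suppose $v,v'\ge1/M$ and $\|v\|_{k+2},\|v'\|_{k+2}\le M$. Since $\tilde B$ is a positive operator and $\tilde B1=1+O(h^2)$, both $\tilde Bv$ and $\tilde Bv'$ are at least $1/(2M)$ for small $h$. Products and reciprocals are Lipschitz on such sets of functions. Hence (6) yields
$$\|\Phi(v)-1\|_k\le Ch^2,\qquad\|\Phi(v)-\Phi(v')\|_k\le Ch^2\|v-v'\|_{k+2}.$$
Let $p$ be bounded below by a positive constant, with bounded derivatives of all orders. Its iterates $\Phi^j(p)$ have the same properties. Applying the last display $j$ times gives
$$\|\Phi^j(p)-\Phi^j(1)\|_0\le Ch^{2j},\qquad\|\Phi^j(1)-1\|_0\le Ch^2\qquad(1\le j\le J).\tag{7}$$

**Step 2: comparison with (1).** Let $1\le j\le J-1$, and suppose (i) holds for rounds $1,\dots,j$. We show that, for each active $b$,
$$u_j=t_{bj}\Phi^j(1)+O(h^s+h^{2j})\quad\text{uniformly on }Q_b(j+\tfrac12).\tag{8}$$
For $i\le j$, put $w_i=\tau_i/Bu_{i-1}$. By (i), $0\le w_i\le1$, and so $0\le u_i\le L$. Also $\varepsilon\le t_{bi}\le L$.

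Fix $a_0\in Q_b(j+\frac12)$ and put $r(a)=(h+|a-a_0|)^s$. Write $u\approx v$ if $|u-v|\le Cr$ wherever both are defined. We use two facts about $r$:

- $r(a+hy)\le(1+|y|)^sr(a)$ for all $a$ and $y$.
- $r\ge c$ outside $Q_b(j)$. For bounded functions, it is therefore enough to check $\approx$ on $Q_b(j)$.

Let $T$ be the Taylor polynomial of $f$ at $a_0$ of degree $\lceil s\rceil-1$. Put $p=f(a_0)+\chi_0\{T-f(a_0)\}$, where $\chi_0$ is a smooth cutoff of small fixed radius that equals one near $a_0$. Then $p\ge\varepsilon$, its derivatives are bounded uniformly in $a_0$ and $f$, and $u_0\approx p$.

Set $v_0=p$ and $v_i=t_{bi}\Phi^i(p)$. With $\tilde w_i=t_{bi}/\tilde Bv_{i-1}$, we have $v_i=v_{i-1}\tilde A\tilde w_i$. Suppose $u_{i-1}\approx v_{i-1}$ for some $i\le j$. Since $\Psi=\tilde\Psi$ on $Q_b$, (3) gives
$$|u_{i-1}(a)\Psi(a,y)-v_{i-1}(a)\tilde\Psi(a,y)|\le C_M\,r(a)(1+|y|)^{-M}.$$
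Substituting $a=g-hy$ and integrating shows that $Bu_{i-1}\approx\tilde Bv_{i-1}$. On $Q_b(j)$ both functions are bounded below and $\tau_i=t_{bi}$. Hence $w_i\approx\tilde w_i$, and then $Aw_i\approx A\tilde w_i$ by (3).

For $a\in Q_b$, replace $\tilde w_i$ by its Taylor polynomial at $a$ of degree $\lceil s\rceil-1$. This changes $A\tilde w_i(a)$ and $\tilde A\tilde w_i(a)$ by $O(h^s)$, and the two resulting values are equal by (5). Thus $Aw_i\approx\tilde A\tilde w_i$, and multiplying gives $u_i\approx v_i$.

By induction $u_j\approx v_j$. Evaluating at $a_0$, where $r=h^s$, and using (7) proves (8).

**Step 3: proof of (i).** Suppose $u_{j-1}\ge t_{b,j-1}-o(1)$ on $Q_b(j-\frac12)$ as $h\to0$. This is assumed for $j=1$. For $j\ge2$ it follows from (7) and (8), once (i) is known for the earlier rounds.

For $g\in Q_b(j)$, the point $g-hy$ lies in $Q_b(j-\frac12)$ whenever $|y|\le c/h$. Since $u_{j-1}\ge0$, (3) gives
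$$Bu_{j-1}(g)\ge\{t_{b,j-1}-o(1)\}\{\tilde B1(g)-o(1)\}=t_{bj}+\varepsilon/J-o(1).$$
Induction on $j$ proves (i), and with it (8) for all $j\le J-1$.

**Step 4: proof of (ii).** Let $U$ be the union of the active cubes $Q_b(J-\frac12)$. The function $\Phi^{J-1}(1)$ does not depend on $f$, and $2(J-1)\ge s$. By (8), $u_{J-1}$ and $u'_{J-1}$ are bounded below on $U$ and differ there by $O(h^s)$. Elsewhere they are bounded.

The support of $\tau_J$ is at a fixed distance from the complement of $U$. So (3) gives $Bu_{J-1}-Bu'_{J-1}=O(h^s)$ on that support. By (i), $w_J=\{1+O(h^s)\}w_J'$ on the whole grid. Since $A$ is positive,
$$u_J=\{1+O(h^s)\}u_J'\quad\text{on }U.$$
Outside $U$, both $Aw_J$ and $Aw_J'$ are at most $\mathrm{pr}(|G-a|\ge c\mid a)\le Ch^{2s}$, again by (3). Integrating over $U$ and its complement proves (ii). ∎

### B.4: Proof of Theorem 1

Given $\varepsilon$, choose $\ell$ so that each function in $\mathcal H(s,L)$ varies by at most $\varepsilon$ on each cube, and $L|\Omega\setminus\bigcup Q_b|\le\varepsilon$.

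Let $\bar x_k$ be the mean over all $n$ design patients. For any $\theta>0$, the events $\{\bar x_k\in Q_b\}$ and $\{a_k\in Q_b\}$ differ with probability at most $C/(n\theta^2)+C\theta$. For large $n$, Hoeffding's inequality then shows that, with probability at least $1-Ce^{-cK}$,
$$|\hat f_{zb}-f_z(a)|\le2\varepsilon\quad\text{for all }z,\ b\text{ and }a\in Q_b.\tag{9}$$
Condition on a pilot sample satisfying (9). Lemma 2 applies to $f_0$ and $f_1$.

Up to an error $e^{-cK}$, Step 2 of the algorithm produces an $f_0$-sample and an independent $f_1$-sample. Apply Lemma 1 to each arm and round. There are at most $Ch^{-d}\le CK$ cells with $\tau_j>0$, and $Kh^d\ge\log^2K$. By Lemma 2(i), each application costs at most $CK\exp(-c\log^2K)$.

Later rounds cannot increase total variation, so these errors add. The output is thus within $C_MK^{-M}$, for every $M$, of an independent $u_J$-sample and $u_J'$-sample, one for each arm.

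Poisson processes with intensities $\mu$ and $\mu'$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt\mu-\sqrt{\mu'})^2\}$. Their total variation distance is therefore at most $\{\int(\sqrt\mu-\sqrt{\mu'})^2\}^{1/2}$. By Lemma 2(ii), replacing $u_J'$ by $u_J$ costs at most $C\sqrt Kh^s$.

By Condition 1, the records have the same law given $a$ in both arms. The arms are now independent Poisson processes of records with equal intensities. Given their union, the labels are independent fair coins. Averaging over the pilot sample preserves this property. Since $h\ge K^{-1/d}$, the remaining errors are $O(\sqrt Kh^s)$. This proves (a).

For (b), (9) gives $t_{bJ}\ge\min(f_0,f_1)-5\varepsilon$ on active cubes, and $\min(f_0,f_1)\le6\varepsilon$ on the others. The total size of the two limiting samples is Poisson with mean
$$2K'h^d\sum_g\tau_J(g)\ \ge\ K\{\omega-C_\Omega\,\varepsilon-O(h)\},$$
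where $C_\Omega$ depends only on $\Omega$. Take $\varepsilon$ small and apply Chebyshev's inequality. ∎

### B.5: Proofs of Corollary 1 and Theorem 2

For Corollary 1, apply the pairing rule to the Bernoulli experiment and condition on the records. All assignment vectors are equally likely. Exchanging the assignments within a pair preserves the arm counts in its stratum, and hence the probability of drawing the same pairs. Given the pairs, the assignments are therefore independent and uniform within pairs. Pairing cannot increase total variation. ∎

For Theorem 2, the extended covariate has mean $(q,a)$ and a product law that satisfies Condition 2. Apply Lemma 2 with $f$ the true density and $f'\equiv t_0$. As in B.4, the output is within $C\sqrt Kh^s$ of a $u_J'$-sample, and it has at least $cK$ clusters with the stated probability.

The function $\Psi$ factors into a dose part and a case-mix part. So does each $\tau_j$, being a constant times the indicator of a cube. Recursion (1) therefore preserves product functions, and $u_J'(q,a)$ is a product. In a $u_J'$-sample the doses are thus independent, identically distributed, and independent of the factors. They are independent of the records too, because the law of a record depends only on $a$. ∎

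### B.6: Proof of Theorem 3

**Part (a).** Let $\Delta$ denote the supremum. We may assume $\Delta\le1/8$.

*The alternatives.* Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $\Omega$. For a large constant $M$, put
$$\lambda=M\sqrt n,\qquad\psi(a)=\chi(a)\cos(\lambda v\cdot a),\qquad f_z=\frac{1+\delta(2z-1)\psi}{2|\Omega|}.$$
These densities lie in $\mathcal H(s,L)$ for $0\le\delta\le c\lambda^{-s}$. Write $E_\delta$ for expectation in this model, $\psi_k=\psi(a_k)$, and $X_k=(x_{k1},\dots,x_{kn})$.

*The patients say little about $\psi$.* Let $b_k=E_0(\psi_k\mid X_k)$. Then $E_0|b_k|$ is the total variation norm of the signed measure $|\Omega|^{-1}\int\psi(a)P_a^{\otimes n}\,da$. A shift by $tv$ with $t=\pi/\lambda$ reverses the sign of the cosine, so this measure equals
$$\frac1{2|\Omega|}\int\cos(\lambda v\cdot a)\big\{\chi(a)P_a^{\otimes n}-\chi(a+tv)P_{a+tv}^{\otimes n}\big\}\,da .$$
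Squared Hellinger distance is subadditive over products. By Condition 4, the norm is at most $C(t+\sqrt n\,t)$. Hence
$$E_0b_k^2\le E_0|b_k|\le C/M.\tag{10}$$
The same argument applies to $\chi^2\cos(2\lambda v\cdot a)$. Since $2\psi^2=\chi^2+\chi^2\cos(2\lambda v\cdot a)$, the conditional variance $\nu_k=\mathrm{var}_0(\psi_k\mid X_k)$ satisfies
$$E_0|\nu_k-\tfrac12|\le\tfrac12E_0\{1-\chi^2(a_k)\}+C/M.\tag{11}$$
By choosing first $\chi$ and then $M$, we can make both bounds as small as we wish.

*A statistic that detects the confounding.* Put
$$V=K^{-1/2}\sum_{k\text{ retained}}\sigma_k\psi_k,\qquad U=\sum_{k=1}^K\sigma_k\psi_k .$$
The statistic $V$ is a function of the output. In a randomized experiment, $E\arctan V=0$ and $\mathrm{pr}(N\le K,\,|V|>4)\le1/8$. It follows that
$$|E_\delta\arctan V|\le\pi\Delta,\qquad\mathrm{pr}_0(N\ge\rho K,\ |V|\le4)\ge1/4.\tag{12}$$

The likelihood ratio of the full data is $\prod_k(1+\delta\sigma_k\psi_k)$. If $K\delta^2\le1$, its squared $L^2$ distance from $1+\delta U$ is at most $e^{K\delta^2}-1-K\delta^2\le(K\delta^2)^2$. Therefore
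$$2\pi\Delta\ \ge\ \delta\,E_0(U\arctan V)-\tfrac\pi2K\delta^2.\tag{13}$$

To bound the expectation, write $U=\sum\sigma_kb_k+\sum\sigma_k(\psi_k-b_k)$. The first sum contributes at most $\frac\pi2(KE_0b_1^2)^{1/2}$ in absolute value.

For the second sum, condition on all that the design sees and on its own randomization. The $a_k$ are then independent, and discarded clusters contribute zero.

For a retained cluster, condition also on the other factors. Write $V=V_{-k}+Y/\sqrt K$ with $Y=\sigma_k\psi_k\in[-1,1]$. For an independent copy $Y'$ and any bounded function $F$,
$$2\,\mathrm{cov}\{F(Y),Y\}=E[\{F(Y)-F(Y')\}(Y-Y')].$$
By the mean value theorem, the cluster contributes at least $K^{-1/2}\nu_k/\{1+(|V_{-k}|+1)^2\}$. Since $|V_{-k}|\le|V|+1$, the second sum contributes at least
$$K^{-1/2}E_0\Big\{\frac{\sum_{k\text{ retained}}\nu_k}{1+(|V|+2)^2}\Big\}\ \ge\ \sqrt K\Big(\frac{\rho}{296}-E_0|\nu_1-\tfrac12|\Big),$$
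where the inequality uses (12).

By (10) and (11), we can fix $\chi$ and $M$ so that $E_0(U\arctan V)\ge\rho\sqrt K/400$. Now take
$$\delta\sqrt K=\min\{\rho/(400\pi),\ c\sqrt K\lambda^{-s}\}.$$
Then (13) gives $\Delta\ge\rho\,\delta\sqrt K/(1600\pi)$, which proves (a).

**Part (b).** Let $\zeta(a)=1$ if $f_1(a)>f_0(a)$, and $\zeta(a)=-1$ otherwise. Among all $K$ clusters, the number $W$ with $\sigma_k\zeta(a_k)=-1$ is Binomial$(K,\omega/2)$. Also
$$N\le2W+\sum_{k\text{ retained}}\sigma_k\zeta(a_k).$$
By Chebyshev's inequality, $2W$ exceeds $(\omega+\eta/2)K$ with probability at most $4/(\eta^2K)$. By Definition 1, the sum exceeds $\eta K/2$ with probability at most $8/(\eta^2K)+\Delta$. ∎

### B.7: Proof of Proposition 1

Use the notation of B.6 with a fixed nonzero $\chi$. Since $K/n^s\to\infty$, we may let $M\to\infty$ so slowly that $\delta=M^{1/4}K^{-1/2}$ is at most $\min(\frac12,c\lambda^{-s})$. Let treatment equal $Z$, and let each cluster have one outcome $R\in\{-1,1\}$.

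In the first model, use the densities indexed by $\delta$. Let both potential outcomes be equal, with conditional mean $\psi(a)/2$. The law of $(\sigma,R)$ given $a$ is
$$\tfrac14\big(1+\delta\sigma\psi+\tfrac12R\psi+\tfrac12\delta\sigma R\psi^2\big).$$
In the second model, let $Z$ be a fair coin, and let the potential outcome under $z$ have conditional mean $\{\psi+(2z-1)\delta\psi^2\}/2$. The law of $(\sigma,R)$ given $a$ is the same expression without the term $\delta\sigma\psi$. The average effect is $\delta E_0\psi^2$, which has order $M^{1/4}K^{-1/2}$.

In both models $a$ is uniform. Given $X_k$, the two probability mass functions differ by $\delta\sigma b_k/4$, and the second is at least $1/16$. By (10), the $\chi^2$ divergence for one cluster is at most $4\delta^2E_0b_k^2\le C/(K\sqrt M)$. The divergence for $K$ clusters is therefore at most $e^{C/\sqrt M}-1$, which tends to zero. ∎

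## References

Altonji, J. G. and Mansfield, R. K. (2018). Estimating group effects using averages of observables to control for sorting on unobservables. *American Economic Review* 108.

Arkhangelsky, D. and Imbens, G. W. (2024). Fixed effects and the generalized Mundlak estimator. *Review of Economic Studies* 91.

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *JRSS B* 82.

Bind, M.-A. C. and Rubin, D. B. (2019). Bridging observational studies and randomized experiments by embedding the former in the latter. *Statistical Methods in Medical Research* 28.

Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* 82.

Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika* 110.

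Heng, S., Shen, Y. and Guo, Z. (2026). Propensity score propagation. arXiv:2601.13150.

Iacus, S. M., King, G. and Porro, G. (2012). Causal inference without balance checking: coarsened exact matching. *Political Analysis* 20.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Jones, M. C., Linton, O. and Nielsen, J. P. (1995). A simple bias reduction method for density estimation. *Biometrika* 82.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Annals of Statistics* 50.

Kingman, J. F. C. (1993). *Poisson Processes*. Oxford University Press.

Lockwood, J. R. and McCaffrey, D. F. (2016). Matching and weighting with functions of error-prone covariates for causal inference. *JASA* 111.

Lucy, L. B. (1974). An iterative technique for the rectification of observed distributions. *Astronomical Journal* 79.

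McCaffrey, D. F., Lockwood, J. R. and Setodji, C. M. (2013). Inverse probability weighting with error-prone covariates. *Biometrika* 100.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Nguyen, T. Q. and Stuart, E. A. (2020). Propensity score analysis with latent covariates. arXiv:1907.12709.

Pimentel, S. D. and Huang, Y. (2024). Covariate-adaptive randomization inference in matched designs. *JRSS B* 86.

Richardson, W. H. (1972). Bayesian-based iterative method of image restoration. *Journal of the Optical Society of America* 62.

Rubin, D. B. (2008). For objective causal inference, design trumps analysis. *Annals of Applied Statistics* 2.

Silber, J. H. et al. (2014). Template matching for auditing hospital cost and quality. *Health Services Research* 49.

Zhang, B., Heng, S., MacKay, E. J. and Ye, T. (2020). Bridging preference-based instrumental variable studies and cluster-randomized encouragement experiments. arXiv:2007.06772.
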